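# Counterfactual Identifiability of Monotone SCMs via Nested Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model (SCM) can match the observational distribution perfectly and still answer counterfactual queries wrongly. The main theorem of Nasr-Esfahany and Kıcıman (2023) rules this out for scalar mechanisms that are smooth and strictly monotone in their exogenous variable. Their proof, like the shorter proof by matching ranks, inverts both a mechanism and a distribution function. We give a three-sentence proof that inverts nothing. It uses the observation behind the classical Fréchet–Hoeffding formula: of two half-lines pointing the same way, one contains the other. Differentiability, strictness, bijectivity and all conditions on the outcome distribution become unnecessary. We also prove a sharp form of the accompanying impossibility result, including non-bijective cases that the original rotation argument misses.

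**Keywords:** Counterfactual Inference, Identifiability, Monotone Mechanisms, Comonotonicity

## 1 Introduction

A patient received dose $t$ and had outcome $y$. What would have happened under dose $t'$? Since no patient is observed under both doses, the answer must come from a model (Pearl, 2009). One popular choice is a conditional generative model fitted to observational data (Pawlowski et al., 2020). When do all models that fit the data give the same answer?

Nasr-Esfahany and Kıcıman (2023), henceforth NK, show in their Section 5.2 that this holds for bijective mechanisms under two conditions:

- The outcome is scalar, with a differentiable and strictly increasing cumulative distribution function (CDF).
- The mechanism is differentiable and strictly increasing (or strictly decreasing) in the exogenous variable for all values of the parents.

The usual proofs follow one individual from the factual world into the counterfactual one, which requires inverse functions. We instead compute the joint CDF of the two outcomes. This proves the theorem from monotonicity alone (Section 5.1), and its pointwise and latent-variable formulations follow (Section 5.2). Section 5.3 treats NK's impossibility result. Section 6 compares the proofs and states the limits of the simplification.

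## 2 Background

**Notation:** As in NK, we study one node $Y$, with parents $T$, in a known causal graph without unobserved confounding. The observed law of $Y$ given $T=t$ is $P_t$. For scalar $Y$, its CDF is $F_t$. All sets and maps are Borel.

### 2.1 Generation Mechanisms

A *mechanism* consists of a function $f$ and an exogenous variable $U$, independent of $T$, with $Y=f(U,T)$. The domain of $U$ is $\mathcal U$. The outcome under $\mathrm{do}(T:=t)$ is $Y_t=f(U,t)$. The mechanism *fits* the data if $Y_t\sim P_t$ for every $t$. Different mechanisms may use different exogenous distributions.

A mechanism is *bijective* if each $f(\cdot,t)$ is a bijection from $\mathcal U$ onto the outcome domain $\mathcal Y_t$.

### 2.2 Counterfactuals

The query $(t,y,t')$ asks for the law of $Y_{t'}$ given $T=t$ and $Y=y$. Since $U$ is independent of $T$, its *answer* is the conditional law of $Y_{t'}$ given $Y_t=y$. Like any conditional law, the answer is defined for $P_t$-almost every $y$ and is determined by the joint law of $(Y_t,Y_{t'})$.

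For a bijective mechanism, the answer is the point mass at the *prediction*

$$c(y)=f\big(f^{-1}(y,t),\,t'\big).$$

## 3 Related Work

NK attribute the identifiability theorem to Lu et al. (2020). Their own proof makes both exogenous variables uniform, applies the change-of-variables formula, solves the resulting differential equation, and then uses an equivalence between two definitions of identifiability. The shortest earlier proof we know matches conditional ranks; see Nasr-Esfahany, Alizadeh and Shah (2023, Lemma B.2). That idea appears already in Matzkin (2003) and is developed further by Wu et al. (2025).

Formula (2) below is not new. It says that comonotone variables attain the upper bound of Hoeffding (1940) and Fréchet (1951), and the nested-set argument for it is also classical (Dhaene et al., 2002). The formula has been used for potential outcomes by Heckman, Smith and Clements (1997), Sun and Zhang (2026), and Kawakami and Tian (2026). Closest to our use, Kawakami, Kuroki and Tian (2024) identify probabilities of causation for weakly monotone mechanisms by formulas of this type, in theorems that assume densities with a common support. De Lara (2025) represents SCMs by the joint laws of their potential outcomes. Our contribution is to use the nested-set argument in place of the whole proof of NK's theorem.

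On the negative side, measure-preserving maps of a latent space are a standard source of non-identifiability (Hyvärinen and Pajunen, 1999), and NK apply rotations in this way. Melnychuk, Frauen and Feuerriegel (2023) and Braun, Daoud and Peña (2026) study how large the resulting counterfactual ambiguity can be.

## 4 Motivation

Here is the rank proof in its shortest form. Let $f$ be strictly increasing in $u$, recover $u=f^{-1}(y,t)$, and put $y'=f(u,t')$. Then

$$F_{t'}(y')=\Pr(U\le u)=F_t(y).\tag{1}$$

If $F_{t'}$ is invertible, this determines $y'$. Two examples show what the argument depends on.

First, let $Y=T+U$, with $T$ standard normal, $\mathcal U=\mathbb R$, and $U$ uniform on $[0,1]\cup[2,3]$. The mechanism and the CDF of $Y$ are smooth and strictly increasing, so NK's stated hypotheses hold. However, no $F_t$ is invertible. For $t=0$ and $y=2$, every $y'\in[t'+1,t'+2]$ solves (1). The rank proof therefore needs a further argument about generalized inverses and null sets.

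Second, let $Y=\mathbf 1\{U>T\}$ with $U$ uniform on $(0,1)$, and take $t=\frac12$, $y=0$, $t'=\frac14$. Now (1) has no solution. Yet the query is easy: the event $\{Y_{t'}=0\}$ lies inside $\{Y_t=0\}$, so

$$\Pr(Y_{t'}=0\mid Y_t=0)=F_{t'}(0)/F_t(0)=\tfrac12 .$$

Such an inclusion holds for every monotone mechanism, and it is all that the theorem needs.

## 5 Counterfactual Identifiability

We use NK's definition, with the class of competing mechanisms made explicit.

**Definition 1** (Counterfactual identifiability). A class of mechanisms is counterfactually identifiable if any two of its members that fit the data give the same answers, for all $t$ and $t'$.

### 5.1 Monotone Generation Mechanisms

**Definition 2** (Monotone mechanism). A mechanism with real-valued $U$ and $Y$ is monotone if $f(\cdot,t)$ is non-decreasing for every $t$, or non-increasing for every $t$.

**Theorem 3.** *Monotone mechanisms are counterfactually identifiable.*

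**Proof.** For a monotone mechanism that fits the data, the sets $\{u:f(u,t)\le y\}$ and $\{u:f(u,t')\le y'\}$ are both initial segments of $\mathcal U$ or both final segments, so one contains the other. Their intersection is the smaller one, and hence

$$\Pr(Y_t\le y,\;Y_{t'}\le y')=\min\{F_t(y),\,F_{t'}(y')\}\qquad\text{for all }y,y'.\tag{2}$$

The right side depends only on the data, so all such mechanisms have the same joint law of $(Y_t,Y_{t'})$, and therefore the same conditional law of $Y_{t'}$ given $Y_t$. ∎

NK's mechanisms are monotone, so Theorem 3 contains their theorem. It also allows atoms, ties, jumps and gaps, and one competitor may be increasing while the other is decreasing.

NK state monotonicity for the ground truth, but their proof uses it for both competitors, as we do. This is necessary. With $t\in\{0,1\}$ and $U$ standard normal, the mechanisms $u$ and $(-1)^t u$ fit the same data, but answer the query $(0,y,1)$ with $y$ and $-y$ respectively.

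### 5.2 Bijective Generation Mechanisms

For bijective mechanisms, one may want agreement at every $y$ rather than almost every $y$. NK also express identifiability as recovery of $U$ up to an invertible map. Both forms follow from Theorem 3 by continuity, which their differentiability assumption supplies.

**Corollary 4.** *Let $(f_1,U_1)$ and $(f_2,U_2)$ be bijective monotone mechanisms that fit the data, with each $f_i(\cdot,t)$ continuous on an interval $\mathcal U_i$.*

1. *For all $t,t'$, their predictions agree at every $y\in\mathcal Y_t$ in the support of $P_t$.*
2. *There is a single bijection $g:\mathcal U_2\to\mathcal U_1$ such that $f_1(g(u),t)=f_2(u,t)$ for every $t$ and every $u\in\mathcal U_2$ in the support of $U_2$.*

**Proof.** A continuous strictly monotone function on an interval has a continuous inverse, so the predictions $c_1,c_2$ are continuous. The set $\{c_1\ne c_2\}$ is thus open in $\mathcal Y_t$. It is $P_t$-null by Theorem 3, so it misses the support.

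For the second part, fix $t_0$ and let $g(u)=f_1^{-1}(f_2(u,t_0),t_0)$. If $u$ is in the support of $U_2$, then by continuity $y=f_2(u,t_0)$ is in the support of $P_{t_0}$. The two predictions for the query $(t_0,y,t)$ are $f_1(g(u),t)$ and $f_2(u,t)$, and they agree by the first part. ∎

If NK's condition on the CDF is read conditionally, so that each $F_t$ is strictly increasing on $\mathcal Y_t$, then the supports fill the domains and both conclusions hold everywhere.

If it is read marginally, the restriction to the support cannot be dropped. In the first example of Section 4, take a nonzero smooth $\varphi$ supported in $(1,2)$ with $|\varphi'|<1$. The mechanism $t+u+\varphi(u)\sin t$ is smooth, strictly increasing in $u$, and fits the same data. It changes the prediction for some impossible observations, namely $t=0$ and $\varphi(y)\neq0$.

### 5.3 Mechanisms without Monotonicity, An Impossibility Result

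For Gaussian $U$ of dimension at least two, NK obtain a competing mechanism by rotating $U$ on part of the parent domain. This works at once when $f(\cdot,t)$ is injective. They also assert it for every $f$ that is not rotation invariant, and there it can fail. Consider $u\in\mathbb R^2$ and

$$f(u,0)=u\,\mathbf 1\{\|u\|<1\},\qquad f(u,1)=u\,\mathbf 1\{\|u\|\ge1\}.$$

Neither map is invariant under any nontrivial rotation. Given $\|U\|$, however, one outcome is zero and the other is uniform on a circle. Rotating the input of either map therefore leaves the joint law of $(Y_0,Y_1)$ unchanged.

We keep NK's construction but replace the rotation by an exchange of two sets. This is the familiar way to change a $2\times2$ table without changing its margins.

**Theorem 5.** *Let $(f,U)$ fit the data, with $U\sim\mathcal N(0,I_d)$ and $Y\in\mathbb R^m$, where $d,m\ge1$. Another fitting mechanism with different answers exists if and only if there are $t\ne t'$ such that neither $P_t$ nor $P_{t'}$ is a point mass. In that case it can be chosen with the same $U$, and bijective if $f$ is.*

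**Proof.** If there is no such pair, then for any $t\neq t'$ one of $Y_t,Y_{t'}$ is almost surely constant. Every fitting mechanism then has joint law $P_t\otimes P_{t'}$.

Otherwise, fix such a pair. By applying the normal CDF to each coordinate, we may take $U$ uniform on the cube $(0,1)^d$. Write $\lambda$ for volume, and take complements within the cube. Choose $C,C'$ so that

$$E=\{u:f(u,t)\in C\},\qquad E'=\{u:f(u,t')\in C'\}$$

have volumes strictly between $0$ and $1$. After replacing $C'$ by its complement if necessary, the indicators of $E$ and $E'$ have nonnegative covariance. Then $G=E\cap E'$ and $H=E^c\cap E'^c$ both have positive volume. By Fubini's theorem,

$$\int_{\mathbb R^d}\lambda\big(G\cap(H-v)\big)\,dv=\lambda(G)\lambda(H)>0,$$

so $S=G\cap(H-v)$ has positive volume for some $v$.

Let $R$ exchange $S\subseteq G$ with $S+v\subseteq H$ by translation, and fix all other points. This is a volume-preserving bijection of the cube. Take any set $B$ of parent values containing $t'$ but not $t$, and define

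$$\tilde f(u,s)=\begin{cases}f(R(u),s),&s\in B,\\ f(u,s),&s\notin B.\end{cases}$$

The mechanism $\tilde f$ fits the data and is bijective if $f$ is. The event $\{Y_t\in C,\ Y_{t'}\in C'\}$ equals $G$ under $f$ and $G\setminus S$ under $\tilde f$. The two joint laws thus differ while sharing the marginal $P_t$, so the answers differ on a set of positive $P_t$-measure. ∎

## 6 Evaluation

The table lists what each proof of the identifiability theorem uses.

| Ingredient | NK | Rank proof | Theorem 3 |
|---|---|---|---|
| Derivatives and change of variables | yes | no | no |
| A second definition of identifiability | yes | no | no |
| Inverse of the mechanism | yes | yes | no |
| Inverse, or generalized inverse, of a CDF | yes | yes | no |
| Strict monotonicity | yes | yes | no |
| A joint CDF determines conditional laws | no | no | yes |

The three steps of the rank proof (recover $u$, carry its rank across, invert a CDF) are replaced by one set inclusion and the textbook fact in the last row. The same three sentences cover both examples of Section 4, whereas the rank proof needs a repair for the first and does not apply to the second.

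The gain has limits. If every $F_t$ is assumed invertible and only the pointwise prediction is wanted, (1) is already very short, and going through Corollary 4 does not shorten it. Likewise, Theorem 5 completes NK's rotation argument but is not shorter than it. For injective mechanisms the rotation remains preferable, since it also preserves smoothness in $u$.

## 7 Concluding Remarks

Observational data give the probability of each event $\{Y_t\le y\}$, and counterfactual queries ask for the probabilities of their intersections. Under monotonicity these events are nested, so every intersection is itself one of them and its probability is already known. Without restrictions on the mechanism, an exchange of mass alters an intersection while preserving the data, unless all but at most one of the conditional laws are point masses.
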